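# BySP: From Permutation Tests to Byzantine Machine Identification with False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation test can reveal an attack on a distributed system without any model for the data, but it does not name the attackers. We show how to pass from such tests to identification. Suppose that $b$ of $m$ machines are Byzantine, that $b/m$ is below $1/2$ by a known margin, and that in each round the normal messages are exchangeable given the past and the Byzantine messages. We propose BySP, a family of procedures that control the false discovery rate (FDR) at level $\alpha$ in finite samples and in any dimension, without moment conditions or trusted data. Our main theorem concerns an arbitrary permutation test applied to a random fraction of the messages, the fraction being set by the margin. For some member of the family, this test collects only $O(b\log\frac{em}{\alpha b})$ nats of expected evidence against the missed machines. This holds even if the test is told which machines are Byzantine, and the bound does not grow with the number of rounds. A lower bound shows that the order is optimal. As a consequence, when normal and Byzantine machines sample independently from two distributions, identifying most Byzantine machines at a fixed level $\alpha\le0.1$ takes the same local sample size, up to a constant, as classifying one machine with labelled training data. The optimal procedures come from a minimax argument and are not claimed to be computationally efficient.

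## 1. Introduction

Distributed and federated learning systems collect gradients from many worker machines, some of which may be faulty or hostile (Lamport et al., 1982; Blanchard et al., 2017). Robust aggregation limits the damage done by these *Byzantine machines*. An operator who wants to repair or exclude them needs more: a list of suspects, with a guarantee that few of them are innocent. This paper asks how visible an attack must be before such a list can be produced.

### 1.1. Motivation & Related Works

**Byzantine identification with error control.** Qian et al. (2024) posed identification as a multiple testing problem. Their procedure, ByMI, thresholds a split-sample score for a shift in the mean gradient, and Zhang et al. (2026) extended it to decentralized networks. The guarantees of ByMI rest on normal approximation and on an accurate robust estimate of the mean. With the estimation rates quoted there, the error terms vanish only if the dimension is $o(m)$, the Byzantine fraction tends to zero, and the local sample size is much larger than $m^2$. Power is established for mean shifts, and attacks beyond the Huber contamination model are left open.

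**Distribution-free detection methods.** Any statistic can be calibrated by permutation, so detecting that something is wrong needs no model (see, e.g., Stoepker et al., 2020). Results on identifying the anomalous sources are more specific. They assume a finite alphabet (Li et al., 2014), use a particular discrepancy (Zou et al., 2017), or need a clean reference sample (Bates et al., 2023). Without clean data, a machine can only be compared with other suspects, who may shield it or frame it.

**Attributing a deviation.** Alon et al. (2022) proved that a single player who causes an otherwise unlikely event can be identified, provided that the prescribed strategies are known. Gauthier et al. (2026) monitor strategic deviations with FDR control. In a learning system, however, the law of a normal machine is unknown. We know of no earlier result that converts an arbitrary permutation test into an identification procedure in this setting.

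### 1.2. Our Contributions

We introduce *Byzantine identification by Sender Prediction* (BySP). A black-box learner tries to match held-out messages to their senders, and a machine is accused when its messages are too easy to tell apart from those of the majority. We assume a normal majority with a known margin and conditionally exchangeable normal messages (Assumption 2.1). The results are as follows.

- BySP controls the FDR with no error term, for every learner and at every stopping time. The attackers may collude, adapt to the past, and know the unordered collection of current normal messages (Theorem 3.1).

- For every permutation test run on a random fraction of the messages, some ensemble of learners leaves only $O(b\log\frac{em}{\alpha b})$ nats of expected evidence against the missed machines. The constant and the fraction depend only on the margin (Theorem 3.3). No FDR-controlling procedure can improve this order in general (Theorem 3.5).

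- In every two-distribution contamination model and at a fixed level $\alpha\le 0.1$, a suitable ensemble needs only a constant times the sample size of an oracle with labelled data (Theorem 4.1). For a common mean shift with identity covariance in dimension $d$, the $d$ in ByMI's condition on the squared signal becomes $\sqrt{d/b}$, up to logarithms (Corollary 4.2).

## 2. Identification by Sender Prediction

### 2.1. Problem Formulation

The machines are indexed by $[m]$. A fixed unknown set $\mathcal B$ of size $b$ is Byzantine, and $\mathcal G=[m]\setminus\mathcal B$ is normal. In each of $R$ rounds, every machine sends $n\ge1$ messages in $\mathbb R^d$, such as mini-batch gradients. A *slot* is an element $a\in[m]\times[n]$, so there are $N=mn$ slots. Let $I_j$ be the slots of machine $j$, and let $I_{\mathcal A}=\bigcup_{j\in\mathcal A}I_j$. The $\sigma$-field $\mathcal F_t$ is the master's information after round $t$, including its own randomization.

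Fix a margin $\gamma\in(0,1)$ and put
$$f=\lfloor(1-\gamma)m/2\rfloor,\qquad k=\lfloor\gamma N/4\rfloor .$$
We take $k\ge1$ to avoid trivialities.

**Assumption 2.1** (Attacks). We have $b\le f$. In each round $t$, the messages in the slots $I_{\mathcal G}$ are exchangeable given $\mathcal F_{t-1}$ and the Byzantine messages of round $t$.

For an accused set $\widehat{\mathcal B}$, the false discovery rate and the true positive rate are
$$\mathrm{FDR}=\mathbb E\frac{|\widehat{\mathcal B}\cap\mathcal G|}{|\widehat{\mathcal B}|\vee1},\qquad \mathrm{TPR}=\mathbb E\frac{|\widehat{\mathcal B}\cap\mathcal B|}{b}.$$

### 2.2. The BySP Procedure

We suppress the round index and use the convention $0/0=0$.

**Step 1.** The master sorts the $N$ messages of the round lexicographically and breaks ties at random. We call the sorted list the *pool*, and write $X_a\in[N]$ for the rank of the message in slot $a$.

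A *split* is a set $T$ of slots with $k\le|T|<2k$. A *learner* is any measurable rule that sees $\mathcal F_{t-1}$, the pool, $T$ and $X_T$, and returns for each $a\notin T$ a distribution $q_a$ on $[N]$ as its forecast of $X_a$. A prime denotes held-out slots, so $I_j'=I_j\setminus T$. Scores are accumulated over rounds and splits by
$$\langle Z\rangle=\sum_{t}\sum_T w_T\,Z(t,T),\qquad w_T=\Big\{(N-|T|)\tbinom{N}{|T|}\Big\}^{-1}.$$
Note that $\sum_Tw_T\le k/(N-2k)\le1$.

**Step 2.** Machines are compared in pairs. Let $\phi_{aa'}=(q_a-q_{a'})/(q_a+q_{a'})$ and $\psi(x)=x/4-x^2/16$. Put $W_{jj}=0$, and for $i\ne j$ put
$$W_{ij}=\Big\langle\frac1n\sum_{a\in I_j'}\sum_{a'\in I_i'}\big\{\psi(\phi_{aa'}(X_a))+\psi(\phi_{a'a}(X_{a'}))\big\}\Big\rangle. \tag{1}$$
The *pair score* $W_j$ is the average of the $m-f$ smallest of $W_{1j},\dots,W_{mj}$.

**Step 3.** A pair comparison yields only bounded evidence per message. A second score captures messages that point strongly to one sender.

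Choose a slot $a_0\notin T$ and a set $U$ of $N-|T|-fn$ held-out slots to minimize $\sum_{a\in U}h^2(q_a,q_{a_0})$, where $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. This is Krum (Blanchard et al., 2017) applied to the forecasts. Put $U_j=U\cup I_j'$ and
$$v_j=\frac1N\sum_{a\in U_j}q_a,\qquad \eta_a=\Big(\frac{q_a}{4v_j}-1\Big)_+\ \ (a\in I_j'),\qquad \bar\eta_j=\frac1N\sum_{a\in I_j'}\eta_a .$$
The *tail score* is
$$V_j=\Big\langle\sum_{a\in I_j'}\log\{1+\eta_a(X_a)\}-\frac6\gamma\sum_{a\in U_j}\bar\eta_j(X_a)\Big\rangle. \tag{2}$$

**Step 4.** Let $E_j=(e^{W_j}+e^{V_j})/2$. An *ensemble* is a finite list of learners with fixed weights summing to one, and its $E_j$ is the weighted average of theirs. Order the values as $E_{(1)}\ge\dots\ge E_{(m)}$. The set $\widehat{\mathcal B}$ consists of the top $r$ machines, where
$$r=\max\{s:E_{(s)}\ge m/(\alpha s)\},\qquad\max\emptyset=0. \tag{3}$$

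### 2.3. Some Examples

**Huber contamination.** The normal messages are i.i.d. The Byzantine messages are independent of them and have any joint law. This includes the model of Qian et al. (2024).

**Attacks computed from the normal gradients.** The Byzantine messages may be any randomized symmetric function of i.i.d. normal messages. This covers inner product manipulation (Xie et al., 2020) and the attack of Baruch et al. (2019), which use the mean and the coordinatewise variance of those messages.

**Distributed stochastic gradient descent.** Take $n=1$, and let each normal machine evaluate a gradient at the current common parameter on a fresh sample from a common population. The gradient law may change arbitrarily between rounds, and no extra communication is needed.

Assumption 2.1 does not cover heterogeneous normal machines, reuse of local samples across rounds, or an attacker who knows which normal machine sent which current message.

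### 2.4. Choice of the Learner

**Classifiers.** One can train any classifier on $T$ to predict the sender, and normalize its scores for machine $j$ to obtain $q_a$ for $a\in I_j'$. FDR control is preserved if $(w_T)$ is replaced by equal weights on a few random splits. The cost is then polynomial in $N$, apart from training.

**Bayes learners.** Given a prior over attacks, let $q_a$ be the posterior predictive law of $X_a$. The ensembles in our power theorems consist of such learners and use all splits.

## 3. Statistical Performance Guarantees

In this section $C$ denotes constants that depend only on $\gamma$. We start with validity, which puts no condition on the learner.

**Theorem 3.1.** *(FDR control) Under Assumption 2.1, BySP with any ensemble satisfies $\mathrm{FDR}\le\alpha$. The same is true if it is stopped at any $(\mathcal F_t)$-stopping time.*

To describe power without a model, imagine an auditor who is told $\mathcal B$. The auditor tries to prove that a subset $\mathcal A\subseteq\mathcal B$ behaved differently from the normal machines.

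**Definition 3.2** (Audit). An *audit* specifies, for every round $t$, every candidate pair $\mathcal A\subseteq\mathcal B$ and every set of slots $S\subseteq I_{\mathcal G\cup\mathcal A}$, a statistic $g_{t,\mathcal B,\mathcal A,S}\ge0$ of the round-$t$ messages in $S$. The statistic may depend on $\mathcal F_{t-1}$. Its average over all permutations of those messages must be at most one. The *evidence* against $\mathcal A$ is
$$\mathrm{Ev}(\mathcal A)=\Big(\sum_{t=1}^R\mathbb E_S\log g_{t,\mathcal B,\mathcal A,S}\Big)_+ .$$
Here $\mathbb E_S$ averages over drawing $k$ of the $N$ slots uniformly and keeping those in $I_{\mathcal G\cup\mathcal A}$.

Every permutation p-value $p$ gives an audit through $g=1/(2\sqrt p)$. The underlying statistic may be a high-dimensional mean test (Chen & Qin, 2010), a kernel or classifier test (Lopez-Paz & Oquab, 2017), or a test for coordination among machines.

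**Theorem 3.3.** *(Power against any audit) Fix $m,n,R,\gamma$ and an audit. There is an ensemble, not depending on $\alpha$ or on the attack, such that under Assumption 2.1 with $b\ge1$,*
$$\mathbb E\max_{\mathcal A\subseteq\mathcal B}\Big\{\mathrm{Ev}(\mathcal A)-C\sum_{j\in\mathcal A}\log(1+E_j)\Big\}\le Cb\log\frac{em}{b}. \tag{4}$$
*Consequently, for every $\alpha\in(0,1)$,*
$$\mathbb E\max_{\mathcal A\subseteq\mathcal B\setminus\widehat{\mathcal B}}\mathrm{Ev}(\mathcal A)\le Cb\log\frac{em}{\alpha b}. \tag{5}$$

Inequality (4) says that evidence against a group, gathered with knowledge of who is guilty, can be converted into evidence against its individual members, gathered without that knowledge. The price is a constant factor and a multiple of the description length of $\mathcal B$. This price is paid once for the whole coalition and the whole run, and it involves none of $d$, $n$ or $R$.

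Markov's inequality turns (5) into a detection guarantee. The case $s=1$ is a sure-detection property.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that with probability at least $1-\beta$, every $\mathcal A\subseteq\mathcal B$ with $|\mathcal A|\ge s$ has $\mathrm{Ev}(\mathcal A)\ge C\beta^{-1}b\log\frac{em}{\alpha b}$. Then $|\mathcal B\setminus\widehat{\mathcal B}|<s$ with probability at least $1-2\beta$.*

The next result shows that the order in (5) is the right one.

**Theorem 3.5.** *(Sharpness) Let $R=1$, $\alpha\le1/8$, $m\ge100$, $1\le b\le f$, $\gamma N\ge16$ and $n\ge\log\frac{m}{\alpha b}$. There is an audit with the following property. Every procedure with $\mathrm{FDR}\le\alpha$ under Assumption 2.1 satisfies, for some Huber attack with $|\mathcal B|=b$,*
$$\mathbb E\,\mathrm{Ev}(\mathcal B\setminus\widehat{\mathcal B})\ge c\,\gamma\, b\log\frac{em}{\alpha b},$$
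*where $c>0$ is an absolute constant.*

Neither part of Assumption 2.1 can simply be dropped when $\alpha<1/2$. Suppose that two attacks with disjoint Byzantine sets produce the same law of the data. Their false discovery proportions sum to at least one whenever $\widehat{\mathcal B}\neq\emptyset$, so FDR control forces $\mathbb P(\widehat{\mathcal B}\ne\emptyset)\le2\alpha$. This happens if half of the machines always send $0$ and the rest send $1$. It also happens if machine 1 copies the current message of machine 2, or vice versa. In both cases an audit can accumulate evidence linearly in $R$, by checking values or duplicates respectively.

## 4. Applications to Contamination Models

Let $\mathcal P$ be any class of pairs $(P_0,P_1)$ of distributions on $\mathbb R^d$. In the *two-distribution model*, each machine sends $n$ messages in one round, and all messages are independent. Normal messages follow $P_0$ and Byzantine messages follow $P_1$, for an unknown pair in $\mathcal P$.

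**Benchmark.** An oracle receives $mn$ labelled draws from $P_0$, $bn$ labelled draws from $P_1$, and the $n$ messages of one further machine. For every pair in $\mathcal P$, it must flag that machine with probability at most $b/(2m)$ under $P_0$ and at least $2/3$ under $P_1$. Let $n_{\rm or}$ be the least $n$ for which this is possible. This is a likelihood-free testing problem in the sense of Gerber & Polyanskiy (2024).

**Theorem 4.1.** *(Oracle sample size) Let $\alpha\le0.1$ and $1\le b\le f$, and let $\mathcal P$ be arbitrary.*

*(i) Suppose that, for every pair in $\mathcal P$, a procedure has $\mathrm{FDR}\le\alpha$ whenever $|\mathcal B|\in\{b-1,b\}$ and $\mathrm{TPR}\ge0.9$ whenever $|\mathcal B|=b$. Then $n\ge n_{\rm or}$.*

*(ii) Let $n\ge Cn_{\rm or}$, where $C$ depends only on $\gamma$ and $\alpha$. Run BySP with the two halves of each machine's messages as two rounds. For a suitable ensemble, $\mathrm{TPR}\ge0.9$ for every pair in $\mathcal P$ whenever $|\mathcal B|=b$, and $\mathrm{FDR}\le\alpha$ for every attack satisfying Assumption 2.1.*

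Thus the lack of labels and the demand for validity outside the model together cost only a constant factor. We now specialize to the problem addressed by ByMI.

**Corollary 4.2.** *(Common mean shift) Let $\alpha\le0.1$, $1\le b\le f$ and $\lambda=\log(em/b)$. There is a constant $C=C(\gamma,\alpha)$ such that, if $n\ge C\lambda$, a single ensemble achieves the conclusion of Theorem 4.1(ii) for all pairs whose means $\boldsymbol\mu_0,\boldsymbol\mu_1$ satisfy*
$$\|\boldsymbol\mu_1-\boldsymbol\mu_0\|^2>\frac Cn\Big(\lambda\|\boldsymbol\Sigma\|+\sqrt{\lambda\operatorname{tr}(\boldsymbol\Sigma^2)/b}\Big). \tag{6}$$
*Here $\boldsymbol\Sigma$ is any matrix dominating both covariance matrices, and it need not be known.*

For $\boldsymbol\Sigma=\mathbf I_d$, the right side of (6) has order $(\lambda+\sqrt{\lambda d/b})/n$. Assumption 3.5 of Qian et al. (2024), which allows machine-specific shifts and yields sure detection, requires order at least $d/n$. Condition (6) is unchanged when samples are replaced by mini-batch means, so $O(\lambda)$ messages per machine suffice.

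## 5. Concluding Remarks

With a normal majority and exchangeable normal messages, Byzantine identification does not need a separate theory for each statistic. Any permutation audit can be converted into a procedure with finite-sample FDR control. The evidence that a coalition can expect to accumulate while avoiding identification is, in the worst case, of order $b\log\frac{em}{\alpha b}$.

Two questions remain. First, the audit sees a fraction of about $\gamma/4$ of the messages. This costs only a constant factor in Section 4, but we do not know whether (5) holds for audits of all the messages. Second, Theorem 3.3 is an existence result. It would be useful to know for which audits an efficiently computable learner attains it.

## A. More Details on the Related Works

Several ingredients are borrowed.

- Sample splitting for Byzantine identification is due to Qian et al. (2024).
- The score (1) is a betting test (Shekhar & Ramdas, 2024), based on the inequality for symmetric variables of de la Peña (1999).
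- Rule (3) is the e-BH procedure (Wang & Ramdas, 2022). Averaging e-values over random choices follows Ren & Barber (2024).
- The statistics in Definition 3.2 are e-values for exchangeability (Koning, 2023).
- Treating attribution as a zero-sum game, and answering each mixed attack separately, is the approach of Alon et al. (2022).
- Lemma B.2(i) is the usual chain-rule bound for Bayes prediction (Yang & Barron, 1999).
- Lemma B.4 is a form of entropy tensorization for sampling without replacement. Its proof is in the spirit of the martingale method of Lee & Yau (1998).

## B. Proofs of the Guarantees

### B.1. Notations and Preliminaries

Write $q(F)=\sum_yq(y)F(y)$ and $\log_+x=\max(\log x,0)$. Let $v=|U|^{-1}\sum_{a\in U}q_a$. Since $|T|<\gamma N/2$ and $fn\le(1-\gamma)N/2$,
$$|I_{\mathcal G}'|\ge|U|\ge N/2,\qquad |U\cap I_{\mathcal G}|\ge\gamma N/2,\qquad v_j\ge v/2,\qquad 0\le\bar\eta_j\le1/4. \tag{7}$$

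Permuting the normal slots, together with their tie-breakers, changes neither the pool nor the Byzantine ranks. Assumption 2.1 therefore implies the following property.

**(U)** Given $\mathcal F_{t-1}$, the pool and the Byzantine ranks, the remaining ranks are arranged uniformly over $I_{\mathcal G}$.

We use freely that $h$ is a metric, that $h^2\le\mathrm{KL}$, and that $h^2$ and $\mathrm{KL}$ are jointly convex and satisfy data processing. We also use this form of Jensen's inequality.

**(J)** If $\mathbb Ee^{Z_i}\le1$ and the weights $w_i\ge0$ sum to at most one, then $\mathbb E\exp(\sum_iw_iZ_i)\le1$.

### B.2. Useful Lemmas

**Lemma B.1.** *For distributions $p,q$ on a finite set and $M\ge4$,*
$$p\Big(\log_+\frac p{eq}\Big)\le\mathrm{KL}(p\|q)\le4M\,h^2(p,q)+p\Big(\log_+\frac p{Mq}\Big), \tag{8}$$
$$\frac12\sum_y(p-2q)_+\le h^2(p,q)\le\sum_y\frac{(p-q)^2}{p+q}. \tag{9}$$

*Proof.* For (8) we may assume $p\ll q$. With $r=p/q$, we have $\mathrm{KL}(p\|q)=q(r\log r-r+1)$. The integrand is at least $r\log_+(r/e)$, which gives the left inequality.

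Subtracting $r\log_+(r/M)$ from the integrand leaves $r\log(r\wedge M)-r+1$. For $r\le M$ this is at most $(r-1)^2\le4M(\sqrt r-1)^2$. For $r>M$ it is at most $r\log M\le4M(\sqrt r-1)^2$.

The left inequality in (9) follows from $2(\sqrt p-\sqrt q)^2-(p-2q)=(\sqrt p-2\sqrt q)^2$. The right one follows from $(\sqrt p+\sqrt q)^2\ge p+q$. □

**Lemma B.2.** *Let $(\mathcal H_t)$ be increasing $\sigma$-fields such that $\mathcal H_t$ contains the ranks of all rounds before $t$. Let $\mathcal H_{tT}$ be generated by $\mathcal H_t$ and the round-$t$ ranks $X_T$. Suppose that $q_a$ is the conditional law of $X_a$ given $\mathcal H_{tT}$.*

*(i) Let $\Theta$ take finitely many values, and let $\nu_a$ be the law of $X_a$ given $\mathcal H_{tT}$ and $\Theta$. Then $\mathbb E\langle\sum_{a\notin T}\mathrm{KL}(\nu_a\|q_a)\rangle$ is at most the entropy $H(\Theta)$.*

*(ii) For bounded $\mathcal H_{tT}$-measurable functions $F_a$ on $[N]$,*
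$$\mathbb E\exp\Big\langle\sum_{a\notin T}\{F_a(X_a)-\log q_a(e^{F_a})\}\Big\rangle\le1.$$

*Proof.* By the choice of $w_T$, the quantity $\langle\sum_{a\notin T}Z(t,T,a)\rangle$ is the average, over all orderings $a_1,\dots,a_N$ of the slots, of
$$\sum_t\sum_{\tau=k}^{2k-1}Z(t,\{a_1,\dots,a_\tau\},a_{\tau+1}).$$
Fix an ordering. The $\sigma$-fields along this sum increase, and each contains the rank predicted at the previous step.

In (i), the expected terms are the conditional mutual informations between $\Theta$ and the next rank. They sum to at most $H(\Theta)$. In (ii), the exponential of the sum is a martingale with mean one, and (J) allows us to average over orderings. □

**Lemma B.3.** *For any forecasts and any distribution $p$ on $[N]$,*
$$N\,\mathrm{KL}(p\|v)+\sum_{a\in I_{\mathcal G}'}h^2(q_a,v)\le C\sum_{a\in I'_{\mathcal G}}\mathrm{KL}(p\|q_a).$$

*Proof.* Write the sum on the right as $N\epsilon$, and let $a_*\in I_{\mathcal G}'$ minimize $h^2(q_a,p)$. Then $h^2(q_a,q_{a_*})\le4h^2(q_a,p)$ for all $a\in I_{\mathcal G}'$. Since $|I'_{\mathcal G}|\ge|U|$, the minimality of $(a_0,U)$ gives
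$$\sum_{a\in U}h^2(q_a,q_{a_0})\le4N\epsilon.$$
Let $\bar q$ be the average of $q_a$ over $U\cap I_{\mathcal G}$. By convexity and (7),
$$h^2(v,q_{a_0})\le8\epsilon,\qquad h^2(\bar q,q_{a_0})\le8\epsilon/\gamma,\qquad\mathrm{KL}(p\|\bar q)\le2\epsilon/\gamma.$$
Hence $h^2(p,v)\le C\epsilon$, and the triangle inequality bounds the second term of the lemma.

Finally, $v\ge\gamma\bar q/2$. So (8) with $M=2e/\gamma$ gives $\mathrm{KL}(p\|v)\le Ch^2(p,v)+\mathrm{KL}(p\|\bar q)\le C\epsilon$. □

The last lemma says that no permutation test on a random subsample can collect much more evidence than one-step prediction does.

**Lemma B.4.** *Let $\Omega$ be a set of at least $N-fn$ slots, and let the rank array $X$ of one round have an arbitrary law. For $S\subseteq\Omega$, let $g_S>0$ be a function of $X_S$ with permutation average at most one. Let $\nu_a$ be the law of $X_a$ given $X_T$, and let $v^*$ be any distribution determined by $(T,X_T)$. If $S$ is the intersection of $\Omega$ with an independent uniform $k$-set of slots, then*
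$$\mathbb E\log g_S(X_S)\le C\sum_Tw_T\,\mathbb E\sum_{a\in\Omega\setminus T}\mathrm{KL}(\nu_a\|v^*).$$

*Proof.* For a uniform $\tau$-set $T$ and a uniform slot $a\notin T$, put
$$\delta_\tau=\mathbb E[\mathbf 1(a\in\Omega)\,\mathrm{KL}(\nu_a\|v^*)].$$
The sum in the lemma equals $\sum_{\tau=k}^{2k-1}\delta_\tau$. Fix the $\tau$ in this range with the smallest $\delta_\tau$. It suffices to prove the bound $Ck\delta_\tau$.

Take a uniform ordering $a_1,\dots,a_N$ of the slots, independent of $X$. Put
$$\Lambda=\{l\le k:a_l\in\Omega\},\qquad\mathbf a=(a_l)_{l\in\Lambda},\qquad Y=(X_{a_l})_{l\in\Lambda}.$$
Write $\nu[\mathbf a]$ for the law of $Y$ given $\mathbf a$. Given $\Lambda$, the tuple $\mathbf a$ is uniform among tuples of distinct elements of $\Omega$. The law $\mu$ of $Y$ given $\Lambda$ is therefore exchangeable, and each $g_S$ with $|S|=|\Lambda|$ has $\mu$-mean at most one. The Donsker–Varadhan inequality and the chain rule for mutual information give
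$$\mathbb E\log g_S(X_S)\le\mathbb E\,\mathrm{KL}(\nu[\mathbf a]\|\mu)=\sum_{l\le k}\mathbb E[\mathbf 1(l\in\Lambda)\,\mathrm{KL}(\pi_l\|u_l)].$$
Here $u_l$ is uniform on $\Omega$ minus the entries of $\mathbf a$ before $l$. The distribution $\pi_l$ is the law of $a_l$ given $\Lambda$, those entries and $Y$.

Fix $l$ and write $\mathbb E_l[\cdot]=\mathbb E[\mathbf 1(l\in\Lambda)\,\cdot\,]$. Since $u_l\ge1/N$ on its support, (8) gives
$$\mathrm{KL}(\pi_l\|u_l)\le8e\,h^2(\pi_l,u_l)+\Phi(\pi_l),\qquad\Phi(\pi)=\sum_a\pi(a)\log_+\frac{N\pi(a)}{2e}.$$
We bound both terms using $T=\{a_1,\dots,a_{\tau+1}\}\setminus\{a_l\}$. The pair $(T,a_l)$ has the law used to define $\delta_\tau$, and $|\Omega\setminus T|\ge N/2$.

*The term $\Phi$.* On the event $l\in\Lambda$, condition on the ordered entries of $T$, on $X_T$ and on the value $y=X_{a_l}$. This refines the conditioning that defines $\pi_l$. The posterior law of $a_l$ becomes
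$$\pi'(a)=\frac{\nu_a(y)}{|\Omega\setminus T|\,\bar\nu(y)},\qquad a\in\Omega\setminus T,$$
where $\bar\nu$ is the average of $\nu_a$ over $\Omega\setminus T$. By convexity of $\Phi$ and by (8),
$$\mathbb E_l\Phi(\pi_l)\le\mathbb E_l\log_+\frac{N\pi'(a_l)}{2e}\le\mathbb E_l\log_+\frac{\nu_{a_l}(y)}{e\bar\nu(y)}\le\mathbb E_l\mathrm{KL}(\nu_{a_l}\|\bar\nu)\le\delta_\tau.$$
The last step holds because $\bar\nu$ minimizes the average of $\mathrm{KL}(\nu_a\|\cdot)$ over $a\in\Omega\setminus T$.

*The Hellinger term.* Condition on $\Lambda$ and the entries before $l$. Let $P_a$ be the law of $Y$ given also $a_l=a$, and let $\bar P$ be its average under $u_l$. The means of $h^2(\pi_l,u_l)$ and $h^2(P_{a_l},\bar P)$ coincide, since both equal $h^2$ between the joint law of $(a_l,Y)$ and the product of its marginals.

Draw $a'\sim u_l$ independently. Obtain $\mathbf a'$ by applying the transposition of $a_l$ and $a'$ to every entry of $\mathbf a$. Given $(a_l,a')$, the means of $\nu[\mathbf a]$ and $\nu[\mathbf a']$ are $P_{a_l}$ and $P_{a'}$. Convexity therefore gives
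$$\mathbb E_lh^2(\pi_l,u_l)\le\mathbb E_lh^2(\nu[\mathbf a],\nu[\mathbf a']).$$

Let $\rho(\Lambda)$ be the mean of $h^2(\nu[\mathbf a],\nu[\tilde{\mathbf a}])$, where $\tilde{\mathbf a}$ replaces one given entry of the uniform tuple $\mathbf a$ by a uniform unused slot of $\Omega$. By symmetry it does not matter which entry is replaced.

The tuple $\mathbf a'$ either equals $\mathbf a$, or is such a replacement, or swaps entry $l$ with a later entry. Given $\Lambda$, which case occurs, and which later entry is involved, are independent of $\mathbf a$. A swap is a sequence of three replacements,
$$(x,x')\to(z,x')\to(z,x)\to(x',x),$$
with $z$ uniform among the unused slots. Each of the three has the law that defines $\rho(\Lambda)$. Hence $\mathbb E_lh^2(\pi_l,u_l)\le9\,\mathbb E_l\rho(\Lambda)$.

To bound $\rho(\Lambda)$, draw the replacement $z$ for $a_l$ uniformly from $\Omega\setminus\{a_1,\dots,a_{\tau+1}\}$. By symmetry, $z$ has the required law given $\mathbf a$. Given $T$ and $l\in\Lambda$, each of $a_l$ and $z$ is uniform on $\Omega\setminus T$. Data processing from $(X_T,X_{a_l})$ and $(X_T,X_z)$ gives
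$$\mathbb E_l\rho(\Lambda)\le\mathbb E_lh^2(\nu_{a_l},\nu_z)\le2\,\mathbb E_lh^2(\nu_{a_l},v^*)+2\,\mathbb E_lh^2(\nu_z,v^*)\le4\delta_\tau.$$
Summing both terms over $l\le k$ proves the lemma. □

### B.3. Proof of Theorem 3.1

Fix a learner, a machine $j\in\mathcal G$, a round and a split. Condition on $\mathcal F_{t-1}$, the pool, the Byzantine ranks and $X_T$. The forecasts and $U$ are then fixed. By (U), the held-out normal ranks are arranged uniformly.

*Pair scores.* Let $i\in\mathcal G\setminus\{j\}$. With $x=\phi_{aa'}(X_a)$ and $x'=\phi_{aa'}(X_{a'})$, the summand in (1) is $(x-x')/4-(x^2+x'^2)/16$. Averaging its exponential over the swap of $X_a$ and $X_{a'}$ gives
$$\cosh\Big(\frac{x-x'}4\Big)e^{-(x^2+x'^2)/16}\le\exp\Big\{\frac{(x-x')^2}{32}-\frac{x^2+x'^2}{16}\Big\}\le1.$$
Cyclic shifts partition $I_j'\times I_i'$ into $n$ matchings. The swaps within a matching can be made independently, so the exponential of the sum over a matching has mean at most one.

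Apply (J) over matchings, splits and $i\in\mathcal G$. This shows that $\exp(|\mathcal G|^{-1}\sum_{i\in\mathcal G}W_{ij})$ is a supermartingale in the number of rounds, with initial value one. It dominates $e^{W_j}$ because $|\mathcal G|\ge m-f$.

*Tail scores.* Let $J=U_j\cap I_{\mathcal G}$, which contains $I_j'$. Condition also on the ranks outside $J$. This fixes the set $\mathcal Y$ of ranks in $J$.

For $s\le|J|$ we have $|J|(|J|-1)\cdots(|J|-s+1)\ge(|J|!)^{s/|J|}\ge(|J|/e)^s$. Expanding the product therefore gives
$$\mathbb E\prod_{a\in I_j'}\{1+\eta_a(X_a)\}\le\prod_{a\in I_j'}\Big\{1+\frac e{|J|}\sum_{y\in\mathcal Y}\eta_a(y)\Big\}\le\exp\Big\{\frac{eN}{|J|}\sum_{y\in\mathcal Y}\bar\eta_j(y)\Big\}.$$
By (7), $eN/|J|\le6/\gamma$. So the exponential of the expression inside (2) has mean at most one, and (J) makes $e^{V_j}$ a supermartingale.

It follows that $\mathbb EE_j\le1$ for each $j\in\mathcal G$, for every ensemble and at every stopping time. Wang & Ramdas (2022) proved that this condition implies $\mathrm{FDR}\le\alpha$ for rule (3), under arbitrary dependence. □

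### B.4. Proof of Theorem 3.3

**Reduction to a finite game.** Given $\mathcal F_{t-1}$ and the pool, the audit of round $t$ is a finite table. It lists the values of $g$ for all candidates $(\mathcal B,\mathcal A,S)$ and all assignments of distinct ranks to $S$, with $|S|\le k$. The entries lie in $[0,k!]$.

Replace each entry $g$ by $(\lfloor Rg\rfloor+1)/(R+1)$. The new entries are positive, their permutation averages are still at most one, and they are at least $Rg/(R+1)$. The evidence thus falls by at most $1$, which is absorbed in (4). We may therefore assume that the tables belong to a fixed finite set.

A *pure attack* consists of a set $\mathcal B$ with $|\mathcal B|\le f$ and, for each round, a map from the past tables and ranks to the next table and the next Byzantine ranks. The normal ranks are then arranged uniformly. There are finitely many pure attacks.

By (U), any attack satisfying Assumption 2.1 induces the same law of tables and ranks as a mixture of pure attacks with the same $\mathcal B$. To obtain the mixture, draw the move for every possible history in advance from its conditional law. We use only learners that depend on the tables and the revealed ranks. The master can compute these, because the tables cover all candidate sets $\mathcal B$.

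**Lemma B.5.** *Let $1\le s\le m$, and take any mixture of pure attacks with $|\mathcal B|\le s$. Let $\mathcal H_t$ be generated by the tables up to round $t$ and the ranks before round $t$. Use the Bayes learner, for which $q_a$ is the law of $X_a$ given $\mathcal H_{tT}$. Then every random set $\mathcal A\subseteq\mathcal B$ satisfies*
$$\mathbb E\,\mathrm{Ev}(\mathcal A)\le C_1\,\mathbb E\sum_{j\in\mathcal A}\log(1+E_j)+C_1s\log\frac{em}s,$$
*where $C_1$ depends only on $\gamma$.*

*Proof.* Let $\Theta=(\mathcal B,\mathcal A,\mathbf 1\{\mathrm{Ev}(\mathcal A)>0\})$. It takes at most $2^{s+1}(em/s)^s$ values, so $H(\Theta)\le Cs\log(em/s)$. Let $\nu_a$ be as in Lemma B.2(i), and define
$$D_j=\Big\langle\sum_{a\in I_j'}h^2(q_a,v)\Big\rangle,\qquad D_{\mathcal G}=\sum_{i\in\mathcal G}D_i,\qquad L_j=\Big\langle\sum_{a\in I_j'}\log\{1+\eta_a(X_a)\}\Big\rangle.$$

*(a) Normal slots.* Given $\mathcal B$ and $\mathcal H_{tT}$, all held-out normal slots have the same conditional law $p$. This law is the conditional mean of $\nu_a$. Hence, for $a\in I'_{\mathcal G}$ and for $q=q_a$ or $q=v$,
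$$\mathbb E[\mathrm{KL}(\nu_a\|q)\mid\mathcal B,\mathcal H_{tT}]=\mathbb E[\mathrm{KL}(\nu_a\|p)\mid\mathcal B,\mathcal H_{tT}]+\mathrm{KL}(p\|q).$$
Combining these identities with Lemmas B.3 and B.2(i) gives
$$\mathbb E\Big\langle\sum_{a\in I_{\mathcal G}'}\mathrm{KL}(\nu_a\|v)\Big\rangle+\mathbb ED_{\mathcal G}\le C\,\mathbb E\Big\langle\sum_{a\in I_{\mathcal G}'}\mathrm{KL}(\nu_a\|q_a)\Big\rangle\le CH(\Theta). \tag{10}$$

*(b) From the audit to the forecasts.* Put
$$v^*=\Big(1-\frac{|I_{\mathcal A}'|}N\Big)v+\frac1N\sum_{a\in I_{\mathcal A}'}q_a .$$
Then $v^*\ge v/2$, and $v^*\ge v_j/2$ for every $j\in\mathcal A$. By convexity,
$$Nh^2(v,v^*)\le\sum_{a\in I_{\mathcal A}'}h^2(q_a,v). \tag{11}$$
In each round, apply Lemma B.4 conditionally on $\Theta$ and $\mathcal H_t$, with $\Omega=I_{\mathcal G\cup\mathcal A}$. Values of $\Theta$ with $\mathrm{Ev}(\mathcal A)=0$ contribute nothing on the left. Summing over rounds gives
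$$\mathbb E\,\mathrm{Ev}(\mathcal A)\le C\,\mathbb E\Big\langle\sum_{a\in I'_{\mathcal G\cup\mathcal A}}\mathrm{KL}(\nu_a\|v^*)\Big\rangle.$$

For $a\in I_{\mathcal G}'$, inequality (8) with $M=2e$ gives
$$\mathrm{KL}(\nu_a\|v^*)\le C\{\mathrm{KL}(\nu_a\|v)+h^2(v,v^*)\}.$$
For $a\in I_j'$ with $j\in\mathcal A$, we have $8v^*\ge4v_j$, and so
$$\log_+\frac{\nu_a}{8ev^*}\le\log_+\frac{\nu_a}{eq_a}+\log(1+\eta_a).$$
Inequality (8) with $M=8e$ then gives
$$\mathrm{KL}(\nu_a\|v^*)\le C\{\mathrm{KL}(\nu_a\|q_a)+h^2(q_a,v)+h^2(v,v^*)\}+\nu_a(\log(1+\eta_a)).$$
Since $\mathcal A$ is a function of $\Theta$, the last term may be replaced by $\log\{1+\eta_a(X_a)\}$ under the expectation. Using (10), (11) and Lemma B.2(i), we obtain
$$\mathbb E\,\mathrm{Ev}(\mathcal A)\le CH(\Theta)+C\,\mathbb E\sum_{j\in\mathcal A}(D_j+L_j). \tag{12}$$

*(c) The pair score controls $D_j$.* Let $D_{jj}=0$, and for $i\neq j$ let
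$$D_{ij}=\Big\langle\frac1n\sum_{a\in I_j'}\sum_{a'\in I_i'}h^2(q_a,q_{a'})\Big\rangle.$$
For $a\in I_j'$ put $F_a=-n^{-1}\sum_{a'\in I_i'}\psi(\phi_{aa'})$. Define $F_{a'}$ symmetrically for $a'\in I_i'$, and put $F=0$ on the other slots.

For $|x|\le1$ we have $e^{-\psi(x)}\le1-x/4+3x^2/16$, which follows from $e^z\le1+z+z^2$ for $|z|\le1$. Moreover,
$$(q_a-q_{a'})(\phi_{aa'})=(q_a+q_{a'})(\phi_{aa'}^2)=\sum_y\frac{(q_a-q_{a'})^2}{q_a+q_{a'}}.$$
Convexity of the exponential, $\log x\le x-1$ and (9) now give
$$\sum_{a\notin T}\log q_a(e^{F_a})\le-\frac1{16n}\sum_{a\in I_j'}\sum_{a'\in I_i'}h^2(q_a,q_{a'}).$$
By Lemma B.2(ii), $\mathbb E\exp(D_{ij}/16-W_{ij})\le1$. Hence
$$\xi_j=\log\Big\{\frac1{m-f}\sum_{i=1}^m\exp(D_{ij}/16-W_{ij})\Big\}$$
satisfies $\mathbb Ee^{\xi_j}\le2$.

Let $j\in\mathcal B$, and let $\mathcal N_j$ be the $m-f$ indices averaged in $W_j$. At least $\gamma m$ of them are normal, and these own at least $\gamma N/2$ held-out slots. Jensen's inequality and $h^2(q_a,q_{a'})\ge\frac12h^2(q_a,v)-h^2(q_{a'},v)$ give
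$$16(W_j+\xi_j)\ge\frac1m\sum_{i\in\mathcal N_j\cap\mathcal G}D_{ij}\ge\frac\gamma4D_j-\frac{D_{\mathcal G}}m. \tag{13}$$

*(d) The tail score controls $L_j$.* By (7) and (9),
$$\sum_{a\in U_j}\log q_a(e^{\bar\eta_j})\le2N\,v_j(\bar\eta_j)=\frac12\sum_{a\in I_j'}\sum_y(q_a-4v_j)_+\le\sum_{a\in I_j'}h^2(q_a,v).$$
By Lemma B.2(ii), the variable $\xi_j'=\langle\sum_{a\in U_j}\bar\eta_j(X_a)\rangle-D_j$ satisfies $\mathbb Ee^{\xi_j'}\le1$. By (2),
$$L_j=V_j+\frac6\gamma(D_j+\xi_j'). \tag{14}$$

*(e) Conclusion.* Both $W_j$ and $V_j$ are at most $\log(2E_j)\le2\log(1+E_j)$. So (13) and (14) give, for $j\in\mathcal B$,
$$D_j+L_j\le C\{\log(1+E_j)+(\xi_j)_++(\xi_j')_++D_{\mathcal G}/m\}.$$
Since $|\mathcal A|\le s$, concavity of the logarithm gives
$$\mathbb E\sum_{j\in\mathcal A}(\xi_j)_+\le s\,\mathbb E\log\Big(1+\frac1s\sum_{j=1}^me^{\xi_j}\Big)\le s\log\Big(1+\frac{2m}s\Big),$$
and likewise for $\xi_j'$. Substitute these bounds into (12), and use (10) for $D_{\mathcal G}$. □

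**The minimax step.** Fix $s$. To each learner associate the vector, indexed by the pure attacks with $|\mathcal B|\le s$, of the finite payoffs
$$\mathbb E\max_{\mathcal A\subseteq\mathcal B}\Big\{\mathrm{Ev}(\mathcal A)-C_1\sum_{j\in\mathcal A}\log(1+E_j)\Big\}.$$
Put $\kappa=C_1s\log(em/s)+1$. Some finite convex combination of these vectors has all its coordinates below $\kappa$. Otherwise, separating their convex hull from the open orthant below $\kappa$ would give a mixture of attacks against which every learner has payoff at least $\kappa$. This contradicts Lemma B.5 applied to the maximizing set $\mathcal A$.

The payoff is convex in $(E_j)$. So the corresponding ensemble, with values $E_j^{(s)}$, has payoff below $\kappa$ against every pure attack with $|\mathcal B|\le s$, and hence against every mixture of them.

Now combine these ensembles over the powers of two $s\le m$, with weights proportional to $s$. Then $E_j\ge sE_j^{(s)}/(2m)$. Given $b$, choose $s$ with $b\le s<2b$. Then
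$$\log(1+E_j^{(s)})\le\log(1+E_j)+\log(2m/b),$$
and (4) follows.

**The threshold.** By (3), the $i$-th largest value outside $\widehat{\mathcal B}$ is less than $m/(\alpha(r+i))\le m/(\alpha i)$. Every $\mathcal A\subseteq\mathcal B\setminus\widehat{\mathcal B}$ therefore satisfies
$$\sum_{j\in\mathcal A}\log(1+E_j)\le\sum_{i=1}^b\log\frac{2m}{\alpha i}\le b\log\frac{2em}{\alpha b}.$$
Together with (4), this proves (5). □

### B.5. Proof of Theorem 3.5

Let $\pi=4\alpha b/(m-b+1)$, so that $\pi\le8\alpha b/m\le1/2$ and $n\ge\log(1/\pi)$. Normal messages are i.i.d. Bernoulli$(\pi^{1/n})$, and Byzantine machines send only ones. Choose $\mathcal B$ uniformly among the sets of size $b'$, where $b'\in\{b-1,b\}$.

Let $O$ be the set of machines that send only ones. Given $|O|$, the law of the data does not depend on $b'$. Given the data, $\mathcal B$ is a uniform $b'$-subset of $O$. Put $\chi(s)=\mathbb P(\widehat{\mathcal B}\ne\emptyset\mid|O|=s)$.

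Take $K\sim\mathrm{Bin}(m-b+1,\pi)$ and $K'\sim\mathrm{Bin}(m-b,\pi)$. For $b'=b-1$ we have $|O|=b-1+K$, and every machine is normal with posterior probability at least $K/|O|$. Hence
$$\alpha\ge\mathbb E\frac{K\,\chi(b-1+K)}{b-1+K}=4\alpha b\;\mathbb E\frac{\chi(b+K')}{b+K'}.$$
For $b'=b$, the Cauchy–Schwarz inequality then gives
$$\mathbb P(\widehat{\mathcal B}\ne\emptyset)^2\le\mathbb E\frac{\chi(b+K')}{b+K'}\cdot\mathbb E(b+K')\le\frac14+\alpha\le\frac38.$$
So $\widehat{\mathcal B}=\emptyset$ with probability more than $0.38$.

Let $g$ be the indicator that all sampled slots of $\mathcal A$ hold a one, divided by the permutation probability of that event. Take $\mathcal A=\mathcal B$. If the sample contains $s$ Byzantine slots and $z$ zeros, then $\log g\ge-s\log(1-z/k)\ge sz/k$. With $Z$ the total number of zeros,
$$\mathrm{Ev}(\mathcal B)\ge\frac{k-1}{N(N-1)}\,bnZ\ge\frac{\gamma b}{8m}Z .$$
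The variable $Z$ is binomial, and
$$\mathbb EZ=(m-b)\,n\,(1-\pi^{1/n})\ge\frac m4\log\frac1\pi\ge17.$$
By Chebyshev's inequality, $\mathbb P(Z<\mathbb EZ/2)<0.24$. Therefore
$$\mathbb E\,\mathrm{Ev}(\mathcal B\setminus\widehat{\mathcal B})\ge\frac{0.14}{64}\,\gamma b\log\frac1\pi.$$
Since $m/(\alpha b)\ge16$, we have $\log(1/\pi)\ge\frac16\log\frac{em}{\alpha b}$. Some fixed $\mathcal B$ of size $b$ attains at least this average. □

### B.6. Proof of Theorem 4.1

(i) The oracle builds $b-1$ machines from its $P_1$ data and $m-b$ machines from its $P_0$ data. It adds the new machine, shuffles the indices and runs the procedure. It flags the new machine if that machine is accused and $|\widehat{\mathcal B}|\le2b$.

Under $P_1$, the new machine is accused with probability at least $0.9$. Also $\mathbb P(|\widehat{\mathcal B}|>2b)\le2\alpha$ by FDR control. So it is flagged with probability at least $0.7$. Under $P_0$, the new machine is a uniformly random normal machine. It is then flagged with probability at most $2b\alpha/(m-b+1)\le b/(2m)$.

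(ii) Assumption 2.1 for the single round implies it for the two halves, so Theorem 3.1 gives FDR control. For power we construct an audit. Let $\epsilon=10^{-4}$.

*Round one.* Take the majority vote of $r$ copies of the oracle, with independent training data, test data and random seeds. For $p\le1/2$ we have $\mathbb P\{\mathrm{Bin}(r,p)\ge r/2\}\le\{4p(1-p)\}^{r/2}$. For a large enough absolute constant $r$, the false positive and false negative rates of the vote are therefore at most $\epsilon^2b/m$ and $\epsilon^2$.

The audit knows $\mathcal B$, so it can use round one as labelled training data. It sets $g=1$ in that round. This produces a classifier for blocks of $rn_{\rm or}$ messages. With probability at least $1-2\epsilon$, its conditional error rates are at most $\epsilon b/m$ and $\epsilon$. Condition on such an outcome.

*Round two.* Let $M=\lceil m/b\rceil$ and $J=Kb$, where $K\ge1000$ is an integer chosen below. Fix $\mathcal A\subseteq\mathcal B$ with $|\mathcal A|\ge b/20$.

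Call $S$ *good* if it has enough slots to form $J$ disjoint groups, each with one block from $I_{\mathcal A}$ and $M$ blocks from $I_{\mathcal G}$. If $n$ is a large enough multiple of $Krn_{\rm or}/\gamma$, both hypergeometric counts have means at least twice what is needed. Chebyshev's inequality then shows that $S$ is good with probability at least $1/2$.

For good $S$, let $g$ be the product over the groups of
$$0.1+0.9\,(M+1)\,\mathbf 1(\text{the block from }I_{\mathcal A}\text{ is the only flagged block of its group}).$$
In all other cases let $g=1$. Permuting blocks within groups shows that this is an audit.

Each indicator fails with probability at most $\epsilon+M\epsilon b/m\le3\epsilon$, independently across groups. Let $F_{\mathcal A}$ be the number of failures averaged over good $S$. By Jensen's inequality, $\mathbb Ee^{F_{\mathcal A}}\le e^{6\epsilon J}$. There are at most $2^b$ sets $\mathcal A$, so $\mathbb E\max_{\mathcal A}F_{\mathcal A}\le b+6\epsilon J$.

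By Markov's inequality, with overall probability at least $0.98$, every such $\mathcal A$ has $F_{\mathcal A}\le J/10$. On this event, since $M\ge3$,
$$\mathrm{Ev}(\mathcal A)\ge\frac J2\big\{0.9\log(0.9(M+1))-0.1\log10\big\}\ge\frac J4\log(M+1)\ge\frac K8\,b\log\frac{em}b.$$
Choose $K=K(\gamma,\alpha)$ so that Corollary 3.4 applies with $\beta=0.02$ and $s=b/20$. Then $\mathrm{TPR}\ge0.96\times0.95>0.9$. □

### B.7. Proof of Corollary 4.2

Let $C_0$ be the constant of Theorem 4.1(ii), and put $n_0=\lfloor n/C_0\rfloor$. It suffices to construct an oracle with sample size $n_0$. Write $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_0$, $n'=\lfloor n_0/4\rfloor$ and $M=\lceil2m/b\rceil$.

Let $\hat{\boldsymbol\delta}$ be the difference between the means of $bn'$ labelled draws from each distribution. Score a block of $n'$ messages $\mathbf z$ by the median of $\ell=\lceil8\log(10M+10)\rceil$ group means of $\hat{\boldsymbol\delta}^\top\mathbf z$. Flag the new machine if its score strictly exceeds the scores of $M$ fresh labelled blocks from $P_0$. By exchangeability, the false positive rate is at most $1/(M+1)\le b/(2m)$.

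The covariance of $\hat{\boldsymbol\delta}$ is dominated by $2\boldsymbol\Sigma/(bn')$. By (6) and the inequalities of Chebyshev and Markov, with probability at least $0.8$,
$$\hat{\boldsymbol\delta}^\top\boldsymbol\delta\ge\frac{\|\boldsymbol\delta\|^2}2,\qquad\sigma^2:=\hat{\boldsymbol\delta}^\top\boldsymbol\Sigma\hat{\boldsymbol\delta}\le10\Big(\|\boldsymbol\Sigma\|\|\boldsymbol\delta\|^2+\frac{2\operatorname{tr}(\boldsymbol\Sigma^2)}{bn'}\Big).$$

Given $\hat{\boldsymbol\delta}$, each group mean is within $\sigma\sqrt{8\ell/n'}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, each score is within the same distance except with probability $e^{-\ell/8}$. So all $M+1$ scores are this accurate with probability at least $0.9$.

Since $\ell=O(\lambda)$, condition (6) with $C$ large gives $\|\boldsymbol\delta\|^2/2>2\sigma\sqrt{8\ell/n'}$. A machine drawn from $P_1$ is therefore flagged with probability at least $0.7$. □
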